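# When Are Autonomous Flows Exact? Beckmann Transport Beyond Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with a time-independent drift is known to carry a Gaussian exactly onto a smooth density on a smooth manifold of codimension at least two. We determine when low dimension alone suffices. For the interpolant $I_s=\alpha_sx_0+\beta_sx_1$, the answer depends only on whether $\dot\beta_1$ vanishes. If it does, as for the trigonometric interpolant, the autonomous flow is exact for every target whose support has zero capacity, in particular whenever the support has dimension less than $d-2$. If it does not, as for the straight interpolant, then for every $d\ge2$ there are compactly supported targets of arbitrarily small Hausdorff dimension on which the population flow is biased.

## 1 Introduction

Flow matching [1, 2] learns a time-dependent drift by regression. Good samples can still be generated when the time input is removed [3, 4], and this is usually attributed to the low intrinsic dimension of the data [5, 6].

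Beckmann Transport Models [7] give an exact version of this explanation. For the straight interpolant, the time-independent drift transports the base law onto the target, provided the target has a smooth positive density on a compact smooth manifold of codimension at least two. The endpoint map of this flow is the object learned by recent one-step generators [7, 8]. The proof relies on the tangent planes of the manifold, which leaves a basic question: *is exactness a consequence of low dimension, or of smoothness?*

We show that this depends on the direction in which the interpolant arrives at the data. Our **main contributions** are:

- An exact formula for the bias of the autonomous flow, valid for every target with Lebesgue-null support (Proposition 1).
- A proof that interpolants with $\dot\beta_1=0$ are exact for every target with polar support, with no regularity of the support or of the measure (Theorem 1).
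- A proof that all other interpolants, including the straight one, fail on targets of arbitrarily small dimension, in every ambient dimension $d\ge2$ (Theorem 2).

### 1.1 Related work

**Autonomous and blind models.** The exact transport results of [7] and of Equilibrium Flow Maps [9] concern manifold targets. Poisson Flow [10] places the data in a hyperplane of an enlarged space. Kadkhodaie et al. [5] allow general supports of intrinsic dimension $k$, for a stochastic sampler and with an error term of order $k^3/d$.

**Polar supports.** Christensen et al. [11] identified polarity as a condition under which a time-homogeneous denoising diffusion can be stopped on first hitting the data. Their argument reverses a diffusion that never returns to a polar set. Theorem 1 is a deterministic counterpart, and Theorem 2 shows that for $d\ge3$ the straight interpolant has none.

**Flows and small sets.** The flux-balance method is that of gravitational allocation [12] and of [7]. Aizenman [13] gave conditions under which a volume-preserving flow avoids a small set. Fefferman, Pooley and Rodrigo [14] built divergence-free fields that collapse large sets to a point. In our problem the field cannot be chosen freely, since it is generated by the measure it must hit. The idea of concentrating flux by an iterated local construction goes back to Wolff's snowflakes [15].

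## 2 Exactness of autonomous transports

### 2.1 The endpoint map and its bias

Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$.

**Assumption 1 (Gaussian source and general interpolant).** Let $d\ge2$ and $\mu_0=\varphi_d\,dx$. The target $\mu_1$ has finite second moment and support $K$. The interpolant is $I_s=\alpha_sx_0+\beta_sx_1$, with $x_0\sim\mu_0$ and $x_1\sim\mu_1$ independent. The coefficients are in $C^2([0,1])$ and satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, $\alpha_s>0$ for $s<1$, and $\dot\alpha_1<0$.

As in [7], define the occupation density $\nu$ and the current $j$ by
$$\int\phi\,\nu\,dx=\mathbb E\int_0^1\phi(I_s)\,ds,\qquad \int\phi\,j\,dx=\mathbb E\int_0^1\phi(I_s)\dot I_s\,ds .$$
The time-independent minimizer of the flow matching loss is $b=j/\nu$. We have $\int\nu=1$, $j\in L^1$, and
$$\nabla\cdot j=\mu_0-\mu_1. \tag{1}$$

Let $[0,\tau(x_0))$ be the maximal interval on which the solution of $\dot X_t=b(X_t)$ from $x_0$ exists in $\mathbb R^d\setminus K$, and put $T(x_0)=\lim_{t\uparrow\tau}X_t$. The flow is *exact* if $T_\sharp\mu_0=\mu_1$. Reparametrizing $s$ changes neither $j$ nor $T$, so our results also cover the self-stopping clocks of [7].

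Let $S_r$ be the flow of $j$ in $\mathbb R^d\setminus K$. Set $\Lambda(x)=\int\varphi_d(S_{-r}x)\,dr\in(0,\infty]$, where the integral runs over the maximal backward trajectory.

**Proposition 1 (Bias formula).** *Under Assumption 1, suppose $K$ is Lebesgue-null. Then $T$ exists and lies in $K$ almost surely, $\mathbb E\tau\le1$, and for compactly supported Lipschitz $\phi$,*
$$\int\phi\,d(\mu_1-T_\sharp\mu_0)=\int e^{-\Lambda}\,j\cdot\nabla\phi\,dx. \tag{2}$$

The factor $e^{-\Lambda(x)}$ is the fraction of the current at $x$ that was not supplied by the source. Bias is therefore caused by current that flows *out of* the data. The proof is in Appendix A.

### 2.2 Exact transport without regularity

A closed set is *polar* if it has zero Newtonian capacity (logarithmic capacity when $d=2$). Every closed set of $\sigma$-finite $\mathcal H^{d-2}$ measure is polar [16].

**Theorem 1 (Exactness on polar supports).** *Under Assumption 1, suppose $\dot\beta_1=0$. If $K$ is polar, then $T_\sharp\mu_0=\mu_1$.*

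*Proof sketch.* When $\dot\beta_1=0$, the current is the gradient of the Newtonian potential of $\mu_1$ plus a lower-order term. A polar set is enclosed by high level sets of a slightly perturbed potential, and almost no current leaves through them. Formula (2) then gives the result. Details are in Appendix A. ∎

The theorem applies to $(\alpha_s,\beta_s)=(\cos\frac{\pi s}2,\sin\frac{\pi s}2)$ and to $(1-s,\,1-(1-s)^2)$. It allows arbitrary measures on fractal, self-intersecting or unbounded supports.

### 2.3 Failure in arbitrarily small dimension

**Theorem 2 (Low dimension does not suffice).** *Let the interpolant satisfy Assumption 1 with $\dot\beta_1\ne0$. For every $\sigma>0$ there is a target with compact support $K$, with $\mathcal H^\sigma(K)=0$, and an isolated point $y_*\in K$ such that*
$$\mu_0(T=y_*)<\mu_1(\{y_*\}).$$

*Proof sketch.* Far from the origin, the interpolants reach a data point from nearly one direction. Reverse the flow and treat that direction as time. Each data point then emits an expanding Gaussian cloud.

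Mark a tube of the flux emitted by $y_*$ and call it *fuel*. We want a fixed share of the fuel to run into the rest of the target. Wherever fuel ends, we place target mass equal to $G$ times its flux, with $G$ large. We say that the fuel *burns* there.

Burn the fuel outside a periodic array of balls first. The emitted clouds implode the balls, so their density grows by about $G$ and their size shrinks by about $G^{-1/(d-1)}$. Repeating this in both parts of the fuel concentrates it on a set of very small dimension. Rare branches are closed off with finitely many atoms, and a fixed-point argument accounts for the weak influence of later mass on earlier flow. The full proof is in Appendix B. ∎

**Corollary 1 (Classification).** *Under Assumption 1 with $d\ge3$, the following are equivalent:*

1. *$\dot\beta_1=0$.*
2. *The flow is exact whenever $\dim_HK<d-2$.*
3. *For some $\sigma>0$, the flow is exact whenever $K$ is compact and $\dim_HK<\sigma$.*

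**Remark 1 (A feature of autonomy).** With time conditioning, the straight and trigonometric flows differ by a time-dependent dilation and a change of clock, and they have the same endpoint map. Averaging over $s$ destroys this equivalence.

**Remark 2 (Size of the bias).** Theorem 2 concerns exactness. Its targets are finely tuned and lie far from the origin relative to the noise. We do not claim that the bias is large or typical.

## 3 Concluding remarks

For the straight interpolant, the manifold hypothesis of [7] cannot be replaced by any positive bound on Hausdorff dimension. Bending the path near the data so that $\dot\beta_1=0$ removes the need for smoothness, and leaves the form of the loss and the sampler unchanged.

**Open directions.** For $\dot\beta_1=0$, we do not know the critical dimension between $d-2$ and $d-1$. For the straight interpolant, it would be useful to bound the worst-case bias in terms of the dimension and radius of the data.

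## A Proofs for the bias formula and polar supports

Write $j(x)=\int h(x,y)\,\mu_1(dy)$, where
$$h(x,y)=\int_0^1(\dot\alpha_s\xi+\dot\beta_sy)\,\alpha_s^{-d}\varphi_d(\xi)\,ds,\qquad \xi=\frac{x-\beta_sy}{\alpha_s}.$$
If $x$ is bounded and $|x-y|$ is bounded below, then $h$ and its $x$-derivatives are $O(1+|y|)$. Hence $j$ is $C^1$ off $K$. The same holds for $\nu$, which is positive.

**Lemma 1 (Current of one data point).** *Let $\theta=-\dot\beta_1/\dot\alpha_1$ and $z=x-y$. For $x,y$ in a bounded set,*
$$h=-z\int_0^\infty u^{d-1}\varphi_d(\theta y+uz)\,du+h',\qquad |h'|+|z||\nabla_xh'|\le C\Gamma(z),$$
*where $\Gamma(z)=|z|^{2-d}$ if $d\ge3$ and $\Gamma(z)=\log(2+1/|z|)$ if $d=2$.*

*Proof.* Near $s=1$ use $a=\alpha_s\in(0,a_0)$ as the variable. Then $\xi=z/a+\theta y+O(a)$ and $\xi+y\,d\beta/da=z/a+O(a)$, with errors independent of $x$. Dropping these errors changes the integrand by $O(a^{1-d}e^{-|z|^2/4a^2})$ and its gradient by $O(a^{-d}e^{-|z|^2/4a^2})$. Integrate and put $u=1/a$. The remaining ranges of $s$ and $a$ contribute bounded smooth terms. ∎

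*Proof of Proposition 1.* Off $K$ we have $\nabla\cdot j=\varphi_d$. By Liouville's formula, the image under $S_r$ of the surviving part of $\mu_0$ has density $\varphi_d(S_{-r}x)\exp(-\int_0^r\varphi_d(S_{-r'}x)\,dr')$. Integrating in $r$ gives, for $g\ge0$,
$$\mathbb E\int g(S_rx_0)\,dr=\int g\,(1-e^{-\Lambda})\,dx. \tag{3}$$

Taking $g=|j|$ shows that almost every trajectory has finite length, and hence a limit. Taking indicators of compact sets shows that the limit lies in $K$, since otherwise the trajectory would spend infinite time near it. Taking $g=\nu$ gives $\mathbb E\tau\le1$.

For smooth $\phi$, apply (3) to the integrable function $j\cdot\nabla\phi$ and subtract the result from the weak form of (1). This gives (2), which extends to Lipschitz $\phi$ by mollification. ∎

*Proof of Theorem 1.* Polar sets are Lebesgue-null, so Proposition 1 applies. Fix a ball $B$ meeting $K$ and put $K'=K\cap2\bar B$. Let $u$ be the potential of $\mu_1|_{K'}$, so that $-\Delta u=\mu_1|_{K'}$. When $d=2$, add a constant to the kernel to make it at least $1$ on the region considered. Lemma 1 with $\theta=0$ gives
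$$j=\nabla u+e,\qquad |e|\le C(1+u)\quad\text{on }B.$$

By Evans' theorem [16], the compact polar set $K'$ carries a probability measure whose potential $v$ is $+\infty$ on all of $K'$. Testing $-\Delta v$ against a cutoff times $\min(v,L)$ gives $\int_{B\cap\{v<L\}}|\nabla v|^2\le CL$ for $L\ge1$.

For $\delta\in(0,1)$ let $U=u+\delta v$ and $\zeta=\min(1,(U/L-1)_+)$. Then $\zeta$ is Lipschitz on $B$, equals $1$ near $K'$, and tends to $0$ off $K'$ as $L\to\infty$. Since $j\cdot\nabla U\ge-\frac14|e-\delta\nabla v|^2$,
$$\int_B(j\cdot\nabla\zeta)_-\le\frac1L\int_{B\cap\{L<U<2L\}}\bigl(|e|^2+\delta^2|\nabla v|^2\bigr)\le C\int_{B\cap\{U>L\}}(1+u)+C\delta .$$
Apply (2) to $\phi\zeta$ with $0\le\phi\in C_c^1(B)$, and let $L\to\infty$ and then $\delta\to0$. This gives $\int\phi\,d(\mu_1-T_\sharp\mu_0)\ge0$. Since $B$ is arbitrary and both measures have mass one, they are equal. ∎

## B Proof of Theorem 2

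Assume $\sigma\le1$ and set
$$n=d-1,\qquad \varepsilon=\frac{\sigma}{6n^2},\qquad A=\log G,\qquad \eta=G^{-1/(2n)},\qquad \omega=G^{-10}.$$
Constants $c,C$ depend only on $d$ and $\sigma$, and $G$ is taken sufficiently large. Points are written $X=(t,x)\in\mathbb R\times\mathbb R^n$, and $Z=X-Y$. We call the coordinate $t$ *time*, and a superscript $t$ denotes a time component. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### B.1 Rescaling the current

Let $\bar\kappa(t,x)=\mathbf 1_{t>0}\,t^{-d}\varphi_n(x/t)$. This function is smooth away from the origin.

**Lemma 2 (An almost causal kernel).** *In suitable affine coordinates, $-j$ is a positive multiple of $\int k(X,Y)\,\mu_1(dY)$, where $k=\kappa_Y(Z)Z+k'$ has the following properties for $|X|,|Y|\le3$ and $X\ne Y$. The function $\kappa_Y$ is positive, homogeneous of degree $-d$, and within $\omega$ of $\bar\kappa$ in $C^1$ on the unit sphere. Moreover*
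$$|k'|+|Z||\nabla k'|\le\omega|Z|^{1/2-n},\qquad |\nabla\cdot k|\le\omega .$$

*Proof.* Use the coordinates $X\mapsto Re_1/\theta+\varsigma LX$, with $L=\operatorname{diag}(-R,1,\dots,1)$, and put $k=-R\varsigma^d(\varsigma L)^{-1}h$. For fixed $R$, Lemma 1 gives the bounds on $k'$ and $\nabla\cdot k$ as $\varsigma\to0$. It also shows that $\kappa_Y$ tends to
$$\int_0^\infty R\varphi_1(R(1-ut))\,u^n\varphi_n(ux)\,du .$$
Insert a smooth cutoff to $ut\in[\frac12,2]$ that equals $1$ near $ut=1$. On the unit sphere $(1-ut)^2+u^2|x|^2\ge(u-1)^2$, so the complementary part tends to zero in $C^1$ as $R\to\infty$. With $v=ut$, the main part is the integral of $v^{-1}\bar\kappa(t/v,x)$ against an approximate identity at $v=1$. It therefore tends to $\bar\kappa$ in $C^1$. Choose $R$ large and then $\varsigma$ small. ∎

Split $k=k_1(Z)+e(X,Y)$, where $k_1(t,x)=\chi(|x|/(At))\,\bar\kappa(t,x)\,(t,x)$. The field $k_1$ is divergence-free off the origin and is supported in $\{|x|\le At\}$. We have
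$$\begin{gathered}|\nabla k_1|\le CA^4k_1^t/|Z|+\omega|Z|^{-n-1},\\ |e|+|Z||\nabla e|\le C\omega|Z|^{-n},\qquad |e^t|\le C\omega\,(|Z^t|+|Z|^{3/2})\,|Z|^{-n-1}.\end{gathered} \tag{4}$$

### B.2 Finite configurations

**Scales.** Portions of fuel are indexed by binary words $w$, with $0$ meaning early and $1$ meaning late. Write $|w|$ for the length, $\#w$ for the number of ones, and $u\succeq w$ if $u$ extends $w$. Starting from $\gamma_\emptyset=0$, $\ell_\emptyset=\omega$ and $t_\emptyset=1$, define
$$\begin{aligned}
W_w&=A^2e^{\gamma_w},& r_w&=\ell_wW_w^{-2},& g_w&=G^{-4|w|-20}\ell_{w0}^{\,n+1},\\
\gamma_{w0}&=\gamma_w+\eta,& \ell_{w0}&=r_wW_w^{-20},& t_{w0}&=t_w+r_w,\\
\gamma_{w1}&=(\gamma_w-1)_+,& \ell_{w1}&=r_wG^{-1/n-\varepsilon}e^{-A^7\gamma_w},& t_{w1}&=t_w+2r_w .
\end{aligned}$$
Here $W_w$ will bound speeds, $\ell_w$ is a scale on which the ambient field is nearly constant, and $r_w$ is the period of the array of balls.

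**The tree.** Let $M$ be a constant, to be fixed in Lemma 5. Call $w$ *typical* if each of its prefixes $u$, including $w$, satisfies
$$\log(\ell_\emptyset/\ell_u)\le(1/n+2\varepsilon)A\,\#u+M. \tag{5}$$
Fix $N$, and call $w$ *live* if it is typical and $|w|<N$. The tree contains the live words and their children. Below each non-live child $u$ it also contains the chain $u0^i$, for $i\le3+\max_{w\prec u}\lceil\log(1/g_w)\rceil$. The last word of such a chain is a *leaf*. Let $\delta$ be half the smallest $\ell_u$ in the tree.

**Unknowns.** Give each leaf $u$ the grid $\{t_u\}\times(r_u\mathbb Z^n\cap B(0,1))$. The unknowns are a number $\lambda\in[0,1]$ and a measure $\mu$. The measure consists of a unit atom at the origin, which will be $y_*$, and of mass at most $1$ on the grids. Let $\mu_w$ be the part on the leaves $u\succeq w$. Define the full field and the field ambient to $w$ by
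$$J=(\rho,m)=\int(k_1+\lambda e)\,d\mu,$$
$$J^w=(\rho^w,m^w)=\int k_1\,d(\mu-\mu_w)+\lambda\int e\,\bigl(1-\chi(|Z|/\ell_w)\bigr)\,d\mu .$$

**Flows.** The true velocity is $V=m/\rho$. To obtain flows for all values of the unknowns, we truncate it in three ways. Multiply the kernel by $1-\chi(|Z|/\delta)$, replace $\rho$ by $\max(\rho,\delta)$, and project the velocity onto the ball of radius
$$\max\{W_u:\ u\succeq w,\ |t-t_u|\le\ell_u\}.$$
Let $\Phi_w$ and $\Psi_w$ be the resulting flow maps from $t_w$ to $t_{w0}$ and from $t_{w0}$ to $t_{w1}$. If $w0$ is a leaf, put $\Phi_w=\mathrm{id}$ instead. These maps are locally bi-Lipschitz homeomorphisms of $\mathbb R^n$.

**Fuel.** Each word has a fuel measure $f_w$ and a 1-Lipschitz *clearance* $D_w\ge0$, and $f_w$ is carried by $U_w=\{D_w>0\}$. Start with $D_\emptyset=(A^5\ell_\emptyset-|x|)_+$ and $f_\emptyset=\varphi_n(0)\mathbf 1_{U_\emptyset}dx$. Clearances are transported by
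$$\Phi_*D(x)=\inf_y\,[D(y)+|x-\Phi(y)|].$$
Suppose $\|(\nabla\Phi)^{-1}\|\le L$ on $B(y,s)$, with $L\ge1$. Then for all $y'$,
$$|\Phi(y')-\Phi(y)|\ge\frac{\min(|y'-y|,s)}L,\qquad\text{and so}\qquad \Phi_*D(\Phi(y))\ge\frac{\min(D(y),s)}L. \tag{6}$$

Put $D_w'=\Phi_{w*}D_w$ and $f'_w=\Phi_{w\sharp}f_w$. If $w$ is not live, pass these to $w0$. If $w$ is live, set
$$a_z=\min\bigl(r_w/8,\ D'_w(z)-\ell_w\bigr)\quad(z\in r_w\mathbb Z^n),\qquad H_w(x)=\max_z\,(a_z-|x-z|).$$
Thus $\{H_w>0\}$ is a union of disjoint balls. They lie deep inside the fuel, because
$$H_w\le D'_w-\ell_w. \tag{7}$$
Define
$$\begin{aligned}D_{w0}&=\min(D'_w,(-H_w)_+),& f_{w0}&=\mathbf 1_{H_w<0}\,f'_w,\\ D_{w1}&=\Psi_{w*}(H_w-g_w)_+,& f_{w1}&=\Psi_{w\sharp}(\mathbf 1_{H_w>g_w}\,f'_w).\end{aligned}$$
The fuel in $\{0\le H_w\le g_w\}$ is discarded.

**The fixed point.** At each leaf $u$, distribute $Gf_u$ onto its grid using the multilinear partition of unity. This gives a new $\mu$. The new $\lambda$ is $\min(1,G^3/\Xi)$, where
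$$\Xi=\sup\frac{\mu_u(\mathbb R\times B(x,\ell_u))}{\ell_u^n\max(\rho^w(t_w,x),\delta)}$$
and the supremum runs over $|x|\le2$ and pairs of a word $w$ and a child $u$.

The flows, the clearances and $\Xi$ depend continuously on the unknowns. So do the fuel measures, since they are absolutely continuous and are cut only along spheres. Brouwer's theorem gives a fixed point, which we now fix. It satisfies $\lambda\Xi\le G^3$.

**Geometry.** Let $\Omega_w$ and $\Omega_w^+$ be the neighborhoods of $\{t_w\}\times U_w$ of radii $\ell_w$ and $A^2\ell_w$. Put $\Omega_w^\circ=\Omega_w\setminus(\Omega_{w0}\cup\Omega_{w1})$. Since $\sum_{u\succ w}\ell_uW_u\le C\ell_{w0}W_w$, the speed caps and the choice of times give the following facts.

- The flows $\Phi_w$ and $\Psi_w$ move points by at most $3W_wr_w$.
- The measure $\mu_w$ arises from $Gf_w$ at time $t_w$ by deleting the discarded part and moving the rest by at most $CW_wr_w\le\ell_w/100$. The sets $\Omega_{w0}^+$ and $\Omega_{w1}^+$ also lie within $CW_wr_w$ of $\{t_w\}\times U_w$.
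- If $w$ is not a leaf, the atoms of $\mu_w$ have times in $[t_w+r_w,t_w+3r_w]$. All other atoms have times farther than $2A^2\ell_w$ from $t_w$.

### B.3 The truncations are inactive

**Lemma 3.** *We have $\lambda=1$. There is a constant $C_1$ such that, for every non-leaf $w$, on $\Omega_w^+$,*
$$C_1^{-|w|-1}\le G^{-\#w}\rho^w\le C_1^{|w|+1},\qquad |m^w|\le C_1e^{\gamma_w}\rho^w,\qquad |\nabla J^w|\le\eta^2\rho^w/\ell_w. \tag{$\mathrm H_w$}$$
*The fuel reaches $U_w$ along integral curves of $J$ on which $\int dt/\rho\le1$. The measures $f_w$ and $f'_w$ have density $(1+O(G^{-6}))\rho^w$ wherever their clearance is positive.*

*Proof.* Steps 1–3 draw consequences of $(\mathrm H_w)$, and Step 4 runs the induction.

*Step 1: Field estimates.* Assume $(\mathrm H_w)$. Then $\rho^w$ varies by a factor $1+O(\eta)$ on each ball of radius $A^2\ell_w$ centered on $\{t_w\}\times U_w$. For $X\in\Omega_w$ and a child $u$, the bound $\lambda\Xi\le G^3$ therefore gives
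$$\lambda\,\mu_u(B(X,s))\le CG^3\rho^w(X)\,s^n\qquad(\ell_u/2\le s\le A^2\ell_w/2).$$
By the definitions,
$$\begin{aligned}J&=J^w+\textstyle\int k_1\,d\mu_w+E&&\text{on }\Omega_w^\circ,\\ J^{w0}&=J^w+E&&\text{on }\Omega_{w0}^+,\\ J^{w1}&=J^w+\textstyle\int k_1\,d\mu_{w0}+E&&\text{on }\Omega_{w1}^+.\end{aligned} \tag{8}$$
In each line, $E$ is an integral of $\lambda e$ against $\mu_w$ with a smooth cutoff. A child $u$ contributes only atoms with $\ell_u/2\le|Z|\le\ell_w$. Let $\mathsf d$ be the smallest distance that contributes. Summing (4) over dyadic shells gives
$$|E^t|\le G^{-6}\rho^w,\qquad |E|\le G^{-6}e^{\gamma_w}\rho^w,\qquad |\nabla E|\le G^{-6}\rho^w/\mathsf d. \tag{9}$$
The second bound uses $\log(\ell_w/\ell_u)\le CA^7e^{\gamma_w}$. The first has no logarithm because the contributing atoms of $\mu_u$ satisfy $|Z^t|\le|t-t_u|+\ell_u\le4|Z|$.

On $\Omega^\circ_w$ it follows that $\rho\ge\rho^w/2+\int k_1^t\,d\mu_w$ and $|V|\le W_w$. No truncation is active there. Moreover
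$$\frac{|\nabla J|}{\rho}\le\frac{2\eta^2}{\ell_w}+\frac{CG^{-6}}{\mathsf d}+\frac{CA^4}{\mathsf d_-}, \tag{10}$$
where $\mathsf d$ is the distance to the atoms of $\mu_w$ and $\mathsf d_-$ is the distance to those earlier than $X$. Inequality (10) holds if $\lambda=1$, and also for any $\lambda$ if no atom of $\mu_w$ is earlier than $X$.

*Step 2: The early child.* Suppose $w0$ is not a leaf. Since $G^{-6}\ll\eta^2$, equations (8) and (9) give $(\mathrm H_{w0})$.

A trajectory of $\Phi_w$ that starts within $\ell_w/2$ of $U_w$ stays in $\Omega_w^\circ\cup\Omega_{w0}^\circ$, so it follows $J$. For any map $\Phi$ between time slices along $J$,
$$\|(\nabla\Phi)^{-1}\|\le(1+|V_{\rm initial}|)\exp\int\frac{|\nabla J|}{\rho}\,dt. \tag{11}$$
Indeed, $(\nabla\Phi)^{-1}$ is the derivative of the backward flow of $J$, followed by projection along $J$ onto the initial slice.

Here no atom of $\mu_w$ is earlier than $t_{w0}+r_{w0}$. By (10), the integral is at most $C\eta^2+CG^{-6}\log W_w$. Hence
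$$\|(\nabla\Phi_w)^{-1}\|\le W_w^2\quad\text{within }\ell_w/2\text{ of }U_w. \tag{12}$$

*Step 3: Late fuel avoids early mass.* Assume $(\mathrm H_w)$ and $(\mathrm H_{w1})$. Follow the trajectory of $\Psi_w$ from a point where $H:=H_w>g_w$. Put $u_i=w0^i$, and let $\delta_i$ be the distance from the trajectory to $U_{u_i}$ at time $t_{u_i}$. Then $\delta_1\ge H$.

While $\delta_i<\ell_{u_i}/4$, the trajectory coincides with one of $\Phi_{u_i}$, and (6) and (12) give $\delta_{i+1}\ge\delta_iW_{u_i}^{-2}$. Thus $\delta_i/\ell_{u_i}\ge W_w^{20i}H/r_w$ up to the first index $q$ with $\delta_q\ge\ell_{u_q}/4$. Therefore
$$q\le1+\frac{\log(r_w/H)}{20\log W_w}. \tag{13}$$
The chains were chosen long enough that $u_q$ is not a leaf.

Since $\delta_q\ge\ell_{u_q}/4$, the speed cap keeps the trajectory out of $\Omega_{u_q0}$ and $\Omega_{u_q1}$. For $1\le i<q$, inequality (7) puts it at distance at least $\ell_{u_i}$ from $\{H_{u_i}>0\}$ at time $t_{u_{i+1}}$, so it also avoids $\Omega_{u_i1}$. It thus stays in
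$$\Omega_{u_0}^\circ\cup\dots\cup\Omega_{u_q}^\circ\cup\Omega_{w1}^\circ$$
and follows $J$. For $1\le i\le q$ and $|t-t_{u_{i+1}}|\le3r_{u_i}$, the same reasoning keeps it at distance at least $\ell_{u_i}/8$ from the atoms of $\mu_{u_i1}$.

*Step 4: Induction.* The mass of $\mu_\emptyset$ is at most $CG(A^5\ell_\emptyset)^n$. Hence $J^\emptyset=(\varphi_n(0),0)+O(G^{-8})$ and $|\nabla J^\emptyset|\le G^{-8}/\ell_\emptyset$, which gives $(\mathrm H_\emptyset)$. Traverse the tree depth first, taking $0$ before $1$.

Along integral curves of $J$, the logarithm of the ratio of fuel density to $\rho$ has derivative $-\nabla\cdot J/\rho$. We have $|\nabla\cdot J|\le2\omega$ and
$$\int dt/\rho\le\sum_u4\ell_uC_1^{|u|+1}\le1.$$
Together with (8) and (9), this proves the density claim at each word reached so far. The fuel discarded at such a word $u$ is at most $C(C_1G)^{|u|+1}g_u/r_u$. These bounds satisfy
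$$\sum_{u\succeq w}C(C_1G)^{|u|+1}g_u/r_u\le G^{-9}\rho^w\ell_{w0}^n. \tag{14}$$

Step 2 treats early children. When we reach $w1$, the subtree of $w0$ has already been treated, so (14) bounds the fuel discarded there.

Each point of $\Omega_{w1}^+$ is within $CW_wr_w$ of a center $z$ with $a_z>0$. Within distance $\ell_w$ of $z$, the set $U_{w0}$ is the complement of the closed balls $\bar B(z',a_{z'})$. Every lattice cell within $\ell_w/2$ of $z$ therefore carries $\mu_{w0}$-mass comparable to $G\rho^wr_w^n$. This mass precedes $\Omega_{w1}^+$ by a time between $r_w/2$ and $2r_w$. Summing Gaussians, the field $L=\int k_1\,d\mu_{w0}$ satisfies
$$L^t\ge cG\rho^w,\qquad |L|+r_w|\nabla L|\le CG\rho^w,$$
with constants independent of $C_1$.

By (8) and (9), $\rho^{w1}$ is comparable to $G\rho^w$, and
$$\frac{|m^{w1}|}{\rho^{w1}}\le C+\frac{CC_1e^{\gamma_w}}G,\qquad \frac{|\nabla J^{w1}|}{\rho^{w1}}\le \frac C{r_w}+\frac{G^{-6}}{\ell_{w1}}.$$
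Since $\ell_{w1}\le\eta^2G^{-\varepsilon}r_w$, this gives $(\mathrm H_{w1})$ when $C_1$ and then $G$ are large. Step 3 now applies and completes the induction.

*Step 5: The damping is inactive.* For a child $u$ of $w$, the density bounds give
$$\mu_u(\mathbb R\times B(x,\ell_u))\le Gf_u(B(x,2\ell_u))\le CG^2\rho^w(t_w,x)\,\ell_u^n$$
whenever the left side is nonzero. Thus $\Xi\le CG^2$ and $\lambda=1$. ∎

### B.4 The implosion is nearly isotropic

**Lemma 4.** *Let $w$ be live, and let $x$ satisfy $H_w(x)>g_w$ and $H_w(x)\ge W_w^{-i}r_w/2$ for an integer $i\ge1$.*

*(a) We have $\log\|(\nabla\Psi_w(x))^{-1}\|\le A^5i^2\log W_w$.*

*(b) If $\gamma_w\le1$ and $i=10$, then $\|(\nabla\Psi_w(x))^{-1}\|\le G^{1/n+\varepsilon/2}$.*

*Proof of (a).* By (13), $q\le i$. While the trajectory is in $\Omega_{u_l}^\circ$, Step 3 of Lemma 3 gives
$$\mathsf d_-\ge c\,(|t-t_{u_{l+1}}|+\ell_{u_{l+1}}).$$
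The same bound holds for $\mathsf d$, apart from the atoms of $\mu_{w1}$. Those atoms have times at least $t_{w1}+r_{w1}$, and together with the region $\Omega^\circ_{w1}$ they contribute at most $\log W_w$ to the integral of (10). The rest of that integral is at most
$$CA^4\sum_{l\le q}\log(\ell_{u_l}/\ell_{u_{l+1}})\le CA^4q^2\log W_w .$$
Now apply (11).

*Proof of (b).* It suffices to prove $\int\|\nabla V\|\,dt\le(1/n+\varepsilon/2)A$ along the trajectory. Normalize so that $r_w=1$ and $t_{w0}=0$, the ball containing $x$ is $B(0,a)$, and $J^w=(1,V_0)$ at its center. Then $|V_0|\le C$, $a\le\frac18$, and $W:=W_w$ is comparable to $A^2$.

*Step 1: Reduction to a Gaussian average.* Before $t_0=W^{-12}$, the trajectory is outside the support of $\int k_1\,d\mu_{w0}$, and this interval contributes at most $1$.

For $t\ge t_0$, let $F$ be the complement of all the balls and define
$$P=G\int_Ft^{-n}\varphi_n(\xi)\,dy,\qquad \xi=\frac{x-y}t .$$
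Let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\xi$ under the normalized integrand. We compare $J$ with $\bar J=(1+P,\,V_0+P\bar\xi)$, using (8).

Moving mass by at most $\ell_{w0}=W^{-20}$ changes $k_1$ and $t\nabla k_1$ by at most $CA^5W^{-8}k_1^t$, up to Gaussian tails. The ambient field and the fuel density are constant up to relative error $O(\eta)$. The tails $|\xi|\ge A/2$ and the discarded mass (14) contribute $O(G^{-6})$. Finally, $|E|\le CG^{-6}\rho$ and $\int|\nabla E|/\rho\,dt\le G^{-5}$.

Passing from $J$ to $V$ amplifies these errors by at most $CA^4$. Hence the velocity $\bar V$ of $\bar J$ satisfies
$$\rho=(1+o(1))(1+P),\qquad |V-\bar V|\le1,\qquad \int_{t_0}^1\|\nabla V-\nabla\bar V\|\,dt\le C\log A .$$

*Step 2: Distortion is bounded by compression.* With $p=P/(1+P)$, differentiation gives
$$t\nabla\bar V=p(I-\Sigma)-p(1-p)(\bar\xi-V_0)\bar\xi^{\top}. \tag{15}$$
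We have $\Sigma\succeq0$ and $|\bar\xi-V_0||\bar\xi|\le(\bar\xi-V_0)\cdot\bar\xi+C$. Therefore $\|\nabla\bar V\|\le-\nabla\cdot\bar V+C/t$. By the continuity equation, for $t_0\le t'\le t''\le1$,
$$\int_{t'}^{t''}\|\nabla V\|\,dt\le\log\frac{\rho(t'')}{\rho(t')}+C\log A. \tag{16}$$
Let $t_1$ be the first time at which $\rho=G^{\varepsilon/4}$. The interval $[t_0,t_1]$ contributes at most $\varepsilon A/4+C\log A$. After $t_1$, (16) gives $P\ge G^{\varepsilon/8}$.

Put $\mathsf b=\operatorname{dist}(x,F)$. The set $F$ fills a fixed fraction of every ball centered on $\bar F$, so its Gaussian mass is at least $ce^{-(\mathsf b/t+1)^2/2}$. The Gaussian tail bound then gives
$$\mathbb E|\xi|^2\le(\mathsf b/t+C)^2,\qquad\text{and}\qquad \mathsf b/t\le\sqrt{2A}+C\ \text{ whenever }P\ge1. \tag{17}$$
Thus the last term of (15) is bounded after $t_1$. It remains to prove
$$\int_{t_1}^1\|\Sigma\|\,\frac{dt}t\le\Bigl(\frac1n+o(1)\Bigr)A. \tag{18}$$

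*Step 3: The covariance.* Since $\int_{t_0}^1dt/t\le C\log A$, times at which $\|\Sigma\|\le CA^{3/4}$ are negligible. By (17), these include all $t\ge A^{-1/4}$.

For $t\le A^{-1/4}$ and $|x|\le\frac14$, the other balls change $\bar\xi$ and $\Sigma$ by $O(e^{-c\sqrt A})$. We may therefore take $F=\{|y|>a\}$. Then $P$ increases radially, so $\bar\xi=-t\nabla\log P$ points inward. Hence $d|x|/dt\le C$, and $|x|\le\frac14$ does hold throughout this period.

If $|x|\ge a$, then $\|\Sigma\|\le C$ by (17). Otherwise write $x=sa\hat x$, with $0\le s<1$ and $|\hat x|=1$. Expanding squares and using (17),
$$s\,\mathbb E|y-a\hat x|^2+(1-s)\,\mathbb E(|y|^2-a^2)=\mathbb E|x-y|^2-\mathsf b^2\le C\sqrt A\,t^2 .$$
If $s\ge A^{-1/4}$, this gives $\|\Sigma\|\le CA^{3/4}$. If $s<A^{-1/4}$, it gives
$$\operatorname{Var}|y|\le\mathbb E(|y|^2-a^2)\le C\sqrt A\,t^2 .$$

In the latter case, condition on $|y|$. The direction of $y$ has the von Mises–Fisher law with parameter $\zeta=|x||y|/t^2$ and mean $\psi(\zeta)\hat x$. Its covariance has eigenvalue $\psi'$ along $\hat x$ and $\psi/\zeta$ across it, where
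$$\psi'=1-\psi^2-(n-1)\psi/\zeta,\qquad \psi'(0)=1/n,\qquad \zeta\psi'\le C .$$
At a global maximum of $\psi'$ with $\zeta>0$ we would have $\psi''=-2\psi\psi'-(n-1)(\psi'-\psi/\zeta)/\zeta<0$, which is impossible. So all eigenvalues are at most $1/n$.

The conditional mean of $y$ is $C$-Lipschitz in $|y|$, and the law of total covariance gives
$$\|\Sigma\|\le\frac{a^2}{nt^2}+C\sqrt A .$$
By (17), this case occurs only for $t\ge t_*=(1-o(1))\,a/\sqrt{2A}$. Since $\int_{t_*}^\infty a^2/(nt^3)\,dt=(1+o(1))A/n$, (18) follows. ∎

### B.5 Half of the fuel survives

**Lemma 5.** *There is $M$, independent of $N$, such that at least half of $f_\emptyset$ reaches a typical word of length $N$.*

*Proof.* Follow a random fuel particle, recording its word $w$ and its position $x$ after $\Phi_w$. Stop when it is discarded or its word is no longer live. Put $\varrho=D'_w(x)/\ell_w$.

Call the lattice cell of $x$, with center $z$, *fresh* if $D'_w(z)\ge\ell_w/4$, and *full* if $a_z=r_w/8$. The cell is fresh if $\varrho\ge\frac12$ and full if $\varrho\ge2$. By (6) and (12), the first cell is full with probability $1-O(1/A)$.

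A fresh cell is filled with fuel whose density is constant up to a factor $2$. Whenever the cell is fresh, redraw $x$ from the fuel conditioned on that cell. By induction on $|w|$, this leaves the law of $(w,x)$ in each generation unchanged. It therefore does not change the probability of reaching any word.

*Step 1: Returns to fresh cells.* In a cell that is not fresh, (7) shows that the particle goes to $w0$ with its clearance unchanged. By (6) and (12), $\varrho$ is then multiplied by at least $W_w$.

In a fresh cell, outside an event of probability $CW_w^{-i}$, the particle is either discarded or satisfies
$$H_w(x)\le-W_w^{-i}r_w\qquad\text{or}\qquad H_w(x)\ge g_w+W_w^{-i}r_w .$$
In the first case the next value of $\varrho$ is at least $W_w^{17-i}$. In the second case it is at least $W_w^{-i-3}r_w/(L\ell_{w1})$, where $L$ is the bound on $\|(\nabla\Psi_w)^{-1}\|$ from Lemma 4.

For $i=10$ both values exceed $2$. Here we use Lemma 4(b) if $\gamma_w\le1$, and Lemma 4(a) with the factor $e^{-A^7\gamma_w}$ in $\ell_{w1}$ if $\gamma_w>1$. For general $i$, Lemma 4(a) and $\log W_{w1}\ge\frac12\log W_w$ show that a fresh cell is reached within $A^6i^2$ steps.

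Thus, from a fresh cell, the process stops or enters a full cell in one step with probability at least $1-CA^{-20}$. The return time to a fresh cell exceeds $A^6i^2$ with probability at most $CA^{-2i}$. From a full cell, the next letter is $1$ with probability at least $c$.

*Step 2: Independent blocks.* Group two consecutive returns into a block. Give a block rank $1$ if it has at most two steps and either contains a letter $1$ or sees the process stop. Otherwise its rank is its length.

The bounds of Step 1 hold conditionally on the past. The ranks can therefore be coupled below i.i.d. variables $B_k$ whose law does not depend on $M$ or $N$. These variables have all moments, and
$$\mathbb P(B_k=1)\ge c,\qquad \mathbb EB_k^2\le C .$$
Put $\iota_k=\mathbf 1_{B_k=1}$. Until the process stops, the value of $\gamma$ after block $k$ is at most
$$\bar\gamma_k=(\bar\gamma_{k-1}-\sqrt\eta\,\iota_k)_++2\eta B_k .$$
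This queueing recursion has negative drift, so we may take its stationary ergodic solution [17]. That solution has finite variance because $B_k$ has all moments. Squaring the recursion and taking expectations gives $\mathbb E\bar\gamma_k\le C\sqrt\eta$.

*Step 3: Typicality.* By the definition of the scales,
$$\log(\ell_\emptyset/\ell_u)\le(1/n+\varepsilon)A\,\#u+\sum_{w\prec u}(C\log A+2A^7\gamma_w).$$
So (5) can fail during block $k$ only if
$$\sum_{l\le k}2B_l\bigl(C\log A+2A^7(\bar\gamma_{l-1}+2\eta B_l)\bigr)-\varepsilon A\sum_{l<k}\iota_l>M .$$
By the ergodic theorem, the left side divided by $k$ converges to a limit at most $C\log A-c\varepsilon A<0$. Its supremum over $k$ is thus almost surely finite. Choose $M$ so that it is exceeded with probability at most $\frac14$. The probability of being discarded is $o(1)$ by (14). ∎

### B.6 The limiting target

Let $\mu^N$ be the fixed point at depth $N$. Pass to a subsequence along which $\mu^N$ converges weakly to a measure $\mu$, and now write $J=\int k\,d\mu$. The target $\mu_1$ is the normalization of $\mu$, read in the original coordinates. Its support $K$ is compact, and the origin $y_*$ is an isolated atom.

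*Step 1: Dimension.* For a live word $w$, take a maximal $\ell_w$-separated family of centers $z$ with $a_z>0$. The balls of radius $2\ell_w$ about the points $(t_w,z)$ cover the support of $\mu^N_{w1}$. By Lemma 3, each of the disjoint balls $B(z,\ell_w/2)$ holds fuel at least $cC_1^{-|w|}G^{\#w}\ell_w^n$.

The total fuel is at most $1$. By (5) and $\ell_w\le A^{-|w|}$, the family therefore has at most
$$C'\ell_w^{-3n^2\varepsilon}=C'\ell_w^{-\sigma/2}$$
members, with $C'$ independent of $w$ and $N$.

Fix $i$. By (5), only finitely many typical words have at most $i$ ones. The leaves with at most $i$ ones thus contribute a finite set of grid points, which does not depend on $N$ once $N$ is large. Every other leaf extends some $w1$ with $w$ live and $\#w=i$. These finite covers pass to the limit along a subsequence. Since
$$\sum_{\#w=i}\ell_w^{-\sigma/2}\,\ell_w^{\sigma}\le\sum_{l\ge i}(2A^{-\sigma/2})^l\longrightarrow0\qquad(i\to\infty),$$
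we obtain $\mathcal H^\sigma(K)=0$.

*Step 2: Flux that reaches $K$.* Let $Q_N\subset U_\emptyset$ be the set of initial points that survive in Lemma 5. Then $Q=\limsup Q_N$ has at least half the volume of $U_\emptyset$. Fix a point of $Q$. Along a further subsequence, its words converge to an infinite word all of whose prefixes are typical. By (5), this word contains infinitely many ones.

For each prefix $w$, (13) bounds the depth of the regions $\Omega_u^\circ$ visited before $t_w$, uniformly in $N$. On $[1,t_w]$ the trajectories therefore have bounded speed, stay uniformly away from the atoms, and have $\rho$ bounded below. A subsequence converges to an integral curve of $J$ in the complement of $K$, along which
$$\int|\nabla\cdot J|\,\frac{dt}\rho\le2\omega. \tag{19}$$

For each prefix $w1$, the closed ball of radius $\ell_w$ about the curve's position at time $t_w$ has $\mu^N$-mass bounded below, by Step 4 of Lemma 3. This ball therefore meets $K$. It also contains the rest of the curve. Hence the curve converges to a point of $K$.

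*Step 3: The atom receives too little mass.* In the cone $|x|\le t\le1$, the rest of $\mu$ contributes $O(G^{-8})$ to $J$, by (4). Lemma 2 then gives $|V-x/t|\le CG^{-8}t^{1/2}$, so $x/t$ varies by $O(G^{-8})$ along integral curves. The curves through $\{1\}\times Q$ thus extend inside the cone down to the origin. They fill a set of positive volume in every neighborhood of it.

Integral curves of $J$ are backward trajectories of $j$, and $\Lambda$ is the integral of $|\nabla\cdot J|/\rho$ along them. By (19), $\Lambda<\infty$ on this set.

Since $\kappa_Y>0$, we have $J(X)\cdot X>0$ in a small punctured ball about the origin that contains no other point of $K$. Let $\phi$ be a Lipschitz function supported in the closure of that ball, radial and with negative radial derivative in the coordinates $X$, and with $\phi(y_*)=1$. Then $j\cdot\nabla\phi>0$ in the punctured ball, and (2) gives
$$\mu_1(\{y_*\})-\mu_0(T=y_*)=\int e^{-\Lambda}\,j\cdot\nabla\phi\,dx>0 .$$
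This proves Theorem 2. ∎
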